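# Mixed Linear Regression in Polynomial Time up to the Optimal Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed linear regression with corruptions (MLR-C), each sample is a linear measurement of one of $m$ unknown vectors, and an adversary alters some of the samples. Recovery is impossible once the altered samples are as numerous as the smallest component. For isotropic Gaussian features, we give a polynomial-time algorithm that recovers every component at any corruption level bounded away from this threshold. Its sample size and running time are polynomial in the dimension and in the inverse weight of the smallest component, with an exponent that does not depend on $m$. It needs no initialization and no subspace estimate, its running time is polylogarithmic in the separation, and it tolerates corrupted features. To our knowledge, earlier guarantees either required uncorrupted data or took time exponential in $m$.

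## 1 Introduction

Ordinary linear regression explains all samples by one unknown vector. **Mixed linear regression** (MLR) allows $m$ such vectors and hides which of them produced each sample. We study the version with **corruptions**, in which an adversary has also rewritten part of the data. Let $\tau$ be the fraction of the data made up by the uncorrupted samples of the smallest component, and let $\gamma^\star\tau$ be the corrupted fraction. At $\gamma^\star=1$ the adversary can forge a whole component, so the most one can hope for is recovery whenever $\gamma^\star<1$.

Shen and Sanghavi [1] approached this problem through **iterative least trimmed squares** (ILTS), which repeatedly refits the samples with the smallest residuals. Their global guarantee [1, Theorem 11] has three restrictions. It starts from an approximation to the span of the unknown vectors. It takes time $(1/(\tau Q))^{O(m)}$, where $Q$ is the relative separation of the vectors. And it needs $\gamma^\star$ to be below a bound that tends to zero with $\tau$.

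Later work gives either speed or robustness. Without corruptions, Cao, Qi and Wang [2] recover all components in polynomial time. List-decodable regression [3] handles every $\gamma^\star<1$, at a cost of $d^{\mathrm{poly}(1/\tau)}$. We obtain both properties at once.

To see the difficulty, take $m$ orthonormal vectors of equal weight. The fast algorithms work through a growing sequence of moment tensors, each of norm $1/\sqrt m$. Altering a $\gamma^\star/m$ fraction of the samples can move a statistic of unit variance by $\sqrt{\gamma^\star/m}$. So the error is comparable to the signal at every step, and it accumulates along the sequence. We make the error decay geometrically along the sequence, so that the total damage is summable.

**Main contributions and outline:**

- **Theorem 4** in Section 4 is a local result. Starting from a ball that contains a group of components, the procedure ZOOM finds a point much closer to one of them.
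- Its proof rests on two tools. **Lemma 5** is a dimension-free bound on the probability that a Gaussian feature gives many components nearly the same response. **Lemma 6** lengthens a subspace of tensors while repairing the error it has already incurred.
- **Theorem 8** in Section 5 is the main result. If $\gamma^\star\le 1-\zeta$, all components are recovered to accuracy $\varepsilon$ in time $\mathrm{poly}(d,1/\tau,1/\zeta,\log(1/\varepsilon))$.

## 2 Related Work

**Mixed linear regression.** For uncorrupted data, the dependence on $m$ fell from exponential [4] to subexponential [5], quasi-polynomial [6], and finally polynomial [2]. The last result builds on the implicit moment method of Liu and Li [7] and Diakonikolas and Kane [8]. Table 1 compares the closest guarantees.

| | corruptions | samples | computation |
|---|---|---|---|
| [1], given a subspace | $\gamma^\star$ vanishing as $m$ grows | $\tilde O(md)$ | $(m/Q)^{O(m)}\mathrm{poly}(d)$ |
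| [6] | none | quasi-polynomial in $m$ | quasi-polynomial in $m$ |
| [3] | any fixed $\gamma^\star<1$ | $d^{\mathrm{poly}(m)}$ | $d^{\mathrm{poly}(m)}$ |
| [2] | none | $\mathrm{poly}(d,m)$ | $\mathrm{poly}(d,m)$ |
| Theorem 8 | any fixed $\gamma^\star<1$ | $\mathrm{poly}(d,m)$ | $\mathrm{poly}(d,m)$ |

*Table 1: Balanced mixtures. Logarithms of the accuracy and separation are omitted.*

**Robust regression.** Judging a fit by its smallest residuals goes back to Rousseeuw [9]. List-decodable regression [10, 11, 3] treats everything outside one component as outliers. In that generality, statistical query lower bounds indicate that the exponent must grow with $1/\tau$ [12]. We call the algorithm of [3] only on trimmed sets whose inlier fraction is an absolute constant.

**Techniques from earlier work.** Nested low-dimensional subspaces of tensors come from [7, 8], and are stored as tensor trains [13]. Fourier statistics of the residual appear in [5]. The algorithm of [2] already uses bounded functions of the response at polynomial tensor order, compresses its tensor trains, reads off a vector by sampling from squared coordinates, and scores candidates by residual quantiles. We use versions of all four ideas; see also [14] for compression. We also use the spectral filter [15], list-decodable mean estimation [16], and Gallagher's proof of the large sieve [17]. Lemma 5 is in the spirit of exceptional-set estimates for projections [18]. To our knowledge, Lemmas 5 and 6 and the summable error analysis of Appendix B are new.

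## 3 Problem Setup and Preliminaries

**MLR-C.** The indices $[n]$ are partitioned into unknown sets $S_{(1)},\dots,S_{(m)}$. The *clean* samples are
$$x_i\sim\mathcal N(0,I_d)\ \text{ independently},\qquad y_i=\langle x_i,\theta_j\rangle\quad\text{for } i\in S_{(j)},$$
where $d\ge2$. An adversary inspects them, chooses $R^\star\subset[n]$, and replaces $(x_i,y_i)$ arbitrarily for $i\in R^\star$. The model of [1] is the special case in which only responses change.

**Sizes of sets.** As in [1], let $S^\star_{(j)}=S_{(j)}\setminus R^\star$, $\tau^\star_{\min}=\min_j|S^\star_{(j)}|/n$ and $\gamma^\star=|R^\star|/(\tau^\star_{\min}n)$. The algorithm receives a number $\tau$ such that, for some $\zeta\in(0,1]$,
$$|S^\star_{(j)}|\ge\tau n\ \text{ for all }j,\qquad |R^\star|\le(1-\zeta)\tau n.\tag{1}$$
For $\tau=\tau^\star_{\min}$ this says $\gamma^\star\le1-\zeta$. Put $p_j=|S_{(j)}|/n\ge\tau$.

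We count operations on real numbers, and allow elementary functions, eigendecompositions and Gaussian draws. A *dyadic* number is an integer power of two. $B(c,r)$ is a closed Euclidean ball, and $\Pi_W$ is the orthogonal projection onto $W$.

### 3.1 Preliminaries

Components are found and removed one at a time. The first definition describes what remains.

**Definition 1 (remaining data).** For $J\subset[m]$, let $\mu=\sum_{j\in J}p_j\delta_{\theta_j}$. A *$J$-dataset* is obtained from the clean samples of the components in $J$ by deleting at most $\tau n$ of them and inserting at most $\tau n$ arbitrary samples.

We use two large absolute constants: an integer $G$, and a dyadic $K$ chosen after $G$. We also set $a=10^{-4}$.

**Definition 2 (anchor).** A triple $(c,r,k)$, with $k\in[K,1/\tau]$ dyadic, is an *anchor* for $J$ if
$$\mu(B(c,r))\ge k\tau/2,\qquad \mu(B(c,\rho r))\le64k\tau\rho^{1/4}\quad\text{for all dyadic }\rho\ge1.$$

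So an anchor is a ball that outweighs the corruptions and around which the mass grows slowly. Its center need not be closer to one component than to the others.

**Definition 3 (chain).** Let $H=\mathbb R^{d+1}$. A *chain* of length $N$ and width $D$ is a sequence of subspaces $W_0=\mathbb R$ and $W_i\subset W_{i-1}\otimes H$, $1\le i\le N$, of dimension at most $D$. It *holds* a unit vector $v\in H$ if $\|\Pi_{W_N}v^{\otimes N}\|\ge1/4$.

A chain is stored as the $N$ matrices of these inclusions in orthonormal bases. Projections of product vectors, inner products between chains, and partial traces are then computed by matrix multiplication in time $\mathrm{poly}(N,D,d)$.

## 4 ZOOM and Local Analysis

Given an anchor, replace $y$ by $(y-\langle x,c\rangle)/r$, so that $c=0$ and $r=1$. Let $T_{\max}=10\log_2k$, let $h$ be the dyadic number in $(\tau^{20}/2,\tau^{20}]$, and set
$$v(\theta)=\frac{(1,h\theta)}{\sqrt{1+h^2\|\theta\|^2}}\in H.$$

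ZOOM runs in stages. Fix a dyadic $\sigma\in[1,k]$. A stage is indexed by an integer $t\in[-\log_2\sigma,T_{\max}]$ and works at resolution $2^{-t}$. Its parameters are
$$q_t=2^t/h,\qquad \Omega=2^t\sigma\ge1,\qquad \lambda=(1+\Omega^{-2})^{-1/2},\qquad \kappa=\sqrt2h/\lambda.$$

Attach to each sample, once and for all, independent vectors $g_1,g_2,\ldots\sim\mathcal N(0,I_d)$. For an integer $q\in[q_t,2q_t)$ and $N=q^2$, define
$$\xi_l=\frac{x}{\sqrt{2N}}+g_l-\frac1{2N}\sum_{l'\le2N}g_{l'},\qquad 1\le l\le2N.$$
For a clean sample these are independent standard Gaussian vectors with sum $\sqrt{2N}\,x$. Given a chain $W'$ of length $4q_t^2$, the statistic of the sample is
$$Z_q=\mathrm{Re}\Big[e^{\mathrm i\kappa qy}\,\big(\Pi_{W'_N}\otimes\Pi_{W'_N}\big)\bigotimes_{l\le2N}(1,-\mathrm i\lambda\xi_l)\Big],\qquad Z=q_t^{-1/2}(Z_q)_{q_t\le q<2q_t}.\tag{2}$$
We view $Z_q$ as a matrix on $W'_N$, and $Z$ as one long vector. On component $j$, the mean of $Z_q$ is a positive multiple of the rank-one matrix formed from $\Pi_{W'_N}v(\theta_j)^{\otimes N}$ (Lemma 12).

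> **Algorithm 1: ZOOM (for approaching one component)**
>
> **Input:** a dataset and a triple $(c,r,k)$.
>
> For every dyadic $\sigma\in[1,k]$, integer $T^*\in[0,T_{\max}]$ and dyadic $\hat p\in[\tau,2]$:
>
> 1. The stages are the integers $t\in[-\log_2\sigma,T_{\max}]$ with $t\equiv T^*+G\pmod{2G}$. Let $t_1$ be the first. Start from the chain $W_i=\mathrm{span}\{v(0)^{\otimes i}\}$ of length $q_{t_1-2G}^2$.
> 2. For each stage $t$, in increasing order:
>    - Extend $W$ to a chain $W'$ of length $4q_t^2$ (Lemma 6, with $L=4\cdot16^G$).
>    - Filter the statistics (2) with bound $C_1\hat p\,2^{a(T^*-t)}$ (Lemma 11). Write the result as $q_t^{-1/2}(\widehat M_q)_q$.
>    - Let $U_q$ be the span of the top $k^2$ left singular vectors of $\widehat M_q$.
>    - Compress the spaces $U_q$ into a new chain $W$ of length $q_t^2$ (Lemma 10).
> 3. Read candidates off the last spaces $U_q$ by sampling (Appendix B, part V).
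>
> **Output:** all candidates, in the original coordinates.

Here $C_1$ is an absolute constant fixed in Appendix B. Proofs for this section are in the appendices.

**Theorem 4 (local progress).** *There is an absolute constant $C$ with the following property. Fix $J$, an anchor $(c,r,k)$ for $J$, and $\delta\in(0,1/2)$. Let $n\ge(d/\tau)^C\log(1/\delta)$. With probability at least $1-\delta$ over the clean samples and their attached Gaussians, the following holds for every $J$-dataset. With probability at least $1-\delta$ over step 3, ZOOM outputs a point within $rk^{-4}$ of some $\theta_j$, $j\in J$. Its running time is at most $n^C$.*

The statistic (2) uses many frequencies at once. Its variance is small whenever, for the given $x$, the possible responses $\langle x,\theta_j\rangle$ are spread out. The features for which they are not spread out must be rare enough to count as extra corruptions. Their mass must therefore be $O(\tau)$, far less than Markov's inequality gives.

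**Lemma 5 (exceptional features).** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^d$ that gives mass at most $\beta$ to every unit ball. If $2\beta<\epsilon\le1$ and $0<\delta\le(\epsilon/11)^{64}$, then*
$$\Pr_{x\sim\mathcal N(0,I_d)}\Big[\nu\{v:|\langle v,x\rangle|\le\delta\}\ge\epsilon\Big]\le\beta\epsilon.$$

The second tool prevents errors from compounding. A component that barely survives one stage is restored before the next.

**Lemma 6 (extension).** *Let $L\ge2$ be an integer. From a chain $W$ of length $N$ and width $D$, one can compute a chain $W'$ of length $LN$ and width $(2ND(d+1))^{64L}$, in time polynomial in that width, such that every $v$ held by $W$ satisfies*
$$\|\Pi_{W'_i}v^{\otimes i}\|^2\ge3/4\qquad\text{for all } i\le LN.$$

**Discussion.**

- The guess $T^*$ marks the resolution at which a group of components breaks apart. At coarser resolutions, its members are protected by the mass of their neighbors. At finer ones, they are protected by Lemma 5. The stages skip the resolutions near $T^*$.
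- The adversary may succeed in hiding some components. One survivor is enough, because we remove it and start again.

## 5 Global ZOOM and Its Analysis

Candidates are compared through their smallest residuals.

**Definition 7 (trimmed score).** For the current dataset, let
$$w(c,s)=\tfrac1n\,\#\{i:|y_i-\langle x_i,c\rangle|\le s\},\qquad \mathrm{sc}(c)=\max\big\{w(c,s)\,s^{-1/4}: s\text{ dyadic},\ w(c,s)\ge K\tau\big\}.$$
The score is zero if no $s$ qualifies. The normalization $n$ is always the original sample size.

Let DECODE$(c)$ denote list-decodable regression applied to the $\lfloor K\tau n\rfloor$ samples with smallest residuals at $c$, or to all samples if fewer remain. Lemma 15 gives the details.

> **Algorithm 2: Global-ZOOM (for recovering all components)**
>
> **Input:** the samples, $\tau$ and $\varepsilon$. Set $s_{\min}=\varepsilon n^{-6}$.
>
> While at least $\tau n$ samples remain, set $\mathcal L=\{0\}$ and repeat the following round.
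>
> 1. Run DECODE$(c)$ for each $c\in\mathcal L$, with accuracy $s_{\min}/n$.
> 2. If some $\hat\theta$ in $\mathcal L$ or among these outputs has $w(\hat\theta,s_{\min})\ge\tau$, *accept* it. That is, output it, delete the samples with residual at most $n^2s_{\min}$, and return to the outer loop.
> 3. Otherwise take $c\in\mathcal L$ of largest score, attained at $s$. Let $k$ be dyadic with $k\tau\le w(c,s)<2k\tau$. Let $r=2^{11}s$, and round $c$ to the nearest $\tilde c\in(r/\sqrt d)\mathbb Z^d$.
> 4. Replace $\mathcal L$ by the output of ZOOM$(\tilde c,r,k)$.

As in [1], an *$\varepsilon$-recovery* is a list of $m$ vectors that, after reordering, are within $\varepsilon$ of $\theta_1,\dots,\theta_m$.

**Theorem 8 (global algorithm).** *There is an absolute constant $C$ with the following property. Consider MLR-C satisfying (1), with $\|\theta_j\|\le1$ for all $j$. Let $0<\varepsilon\le1/100$ be at most the smallest distance between two components. If*
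$$n\ge\Big(\frac{d}{\zeta\tau}\Big)^{C}\log\log\frac1\varepsilon,$$
*then with probability at least $0.99$, Algorithm 2 returns an $\varepsilon$-recovery in time $(n\log(1/\varepsilon))^C$.*

The norm bound only fixes the scale. Separation enters only through $\varepsilon$, and $m$ need not be known. The corruption level cannot be improved, as was observed in [1].

**Proposition 9.** *At $\gamma^\star=1$, no algorithm achieves $\varepsilon$-recovery with probability above $1/2$ on every instance, for small $\varepsilon$.*

*Proof.* Draw $n/(m+1)$ samples from each of $m+1$ vectors that are more than $2\varepsilon$ apart. Declaring any one group to be $R^\star$ gives an instance with $m$ components and $\gamma^\star=1$. These $m+1$ instances have the same data distribution, and any output is correct for at most one of them. ∎

## 6 Discussion

For isotropic Gaussian features and noiseless responses, polynomial-time recovery of MLR-C is possible up to the corruption level at which identifiability fails.

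The exponent $C$ is very large, and the algorithm is not meant for practice. In particular, we do not retain the nearly linear sample size that ILTS has when a good subspace is supplied and $\gamma^\star$ is small. Whether that sample size is attainable in polynomial time for all $\gamma^\star<1$ remains open. We also leave open noisy responses and component-dependent covariances.

## References

[1] Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. NeurIPS 2019. arXiv:1902.03653.

[2] Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[3] M. Ivkov and P. K. Kothari. List-decodable covariance estimation. STOC 2022. arXiv:2206.10942.

[4] Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.

[5] S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC 2020.

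[6] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[7] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

[8] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS 2025.

[9] P. J. Rousseeuw. Least median of squares regression. JASA, 1984.

[10] S. Karmalkar, A. Klivans and P. K. Kothari. List-decodable linear regression. NeurIPS 2019.

[11] P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA 2020.

[12] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS 2021.

[13] I. V. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.

[14] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. arXiv:2411.04283.

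[15] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.

[16] I. Diakonikolas, D. M. Kane and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS 2020. arXiv:2006.10715.

[17] P. X. Gallagher. The large sieve. Mathematika, 1967.

[18] R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.

[19] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Supporting Lemmas

The lemmas below are proved in Appendix D. The two facts are quoted from the literature.

**Lemma 10 (compression).** *Let $W'$ be a chain, and let $U_q\subset W'_{N_q}$ be subspaces of total dimension $D$, with every $N_q\ge N$. In polynomial time one can compute a chain of length $N$ and width $16N^2D$ that holds every unit $v$ satisfying $\|\Pi_{U_q}v^{\otimes N_q}\|\ge1/2$ for some $q$.*

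**Lemma 11 (filter).** *Suppose a given set of vectors consists of an unknown part $\mathcal G$ with $\frac1n\sum_{z\in\mathcal G}zz^\top\preceq bI$, and at most $\eta n$ other vectors. Given $b$, one can compute $\frac1n\sum_{z\in\mathcal G}z$ to within $3\sqrt{\eta b}$ in polynomial time.*

**Lemma 12 (moments of the statistic).** *Let $\mathbb E_\theta$ denote expectation for a clean sample with $y=\langle x,\theta\rangle$. For every chain $W'$ and an absolute constant $C$:*

*(a) $\mathbb E_\theta Z_q=\alpha_q(\theta)\,\phi\phi^\top$, where $\phi=\Pi_{W'_N}v(\theta)^{\otimes N}$ and $0<\alpha_q(\theta)\le e^{-\|\theta\|^2/\sigma^2}$. If $\|\theta\|\le2\sigma$, then $\alpha_q(\theta)\ge e^{-17}$.*

*(b) $\mathbb E_\theta ZZ^\top\preceq\min\{1,\ C\sigma/\|\theta\|+3\tau\}\,I$.*

*(c) Let $S\subset J$ and $\chi_j(x)\in\{0,1\}$. Suppose that for every $x$, the measure $\sum_{j\in S}p_j\chi_j(x)\delta_{\langle x,\theta_j\rangle}$ is supported on $[-1/h,1/h]$ and gives mass at most $\beta$ to every interval of length $2^{-t}$. Then $\sum_{j\in S}p_j\mathbb E_{\theta_j}[\chi_jZZ^\top]\preceq C\beta I$.*

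**Fact 13 ([16, Theorem 2.3]).** *Let $\alpha<1/2$. Suppose at least an $\alpha$ fraction of a finite set in $\mathbb R^d$ has empirical second moment about $\theta$ at most $b^2I$. Given $\alpha$ and $b$, a polynomial-time algorithm outputs a list containing a point within $O(b\log(1/\alpha)/\sqrt\alpha)$ of $\theta$.*

**Fact 14 ([3, Theorem 1.4 and Corollary 1.7]).** *Fix $\alpha>0$ and let $\|\theta\|\le1$. Draw $n_1\ge d^{\mathrm{poly}(1/\alpha)}$ independent samples $(x,\langle x,\theta\rangle)$ with $x\sim\mathcal N(0,I_d)$, and let an adversary replace any $(1-\alpha)n_1$ of them. An algorithm running in time $n_1^{\mathrm{poly}(1/\alpha)}\mathrm{polylog}(1/\eta)$ outputs a list that, with probability at least $0.99$, contains a point within $\eta$ of $\theta$.*

**Lemma 15 (DECODE).** *If $n\ge(d/\tau)^C$ for a large absolute constant $C$, the clean samples have the following property with probability at least $0.999$. Let $Y$ be any set of at most $K\tau n$ samples that contains at least a quarter of the clean samples of a component $j$ with $\|\theta_j\|\le1$. From $Y$, in time $\mathrm{poly}(n,\log(1/\eta),\log(1/\delta))$, one can compute a list that contains a point within $\eta$ of $\theta_j$ with probability at least $1-\delta$.*

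## B Proofs in Section 4

### B.1 Proof of Theorem 4

Normalize the anchor to have center $0$ and radius $1$. In this proof, $C$ and $c$ denote positive absolute constants that **do not depend on $G$ or $K$**. Exponents written $O(1)$ may depend on $G$. We take $K$ large whenever needed. In particular, since $\tau\le1/K$, every $q_t$ used is an integer and there is at least one stage.

**(I) The correct guess.** For $j\in J$, let $b_j(t)=\mu(B(\theta_j,2^{-t}))\ge\tau$. Define the *class* of $j$ by
$$T_j=\min\Big\{T_{\max},\ \min\{t+200\ell:\ t,\ell\in\mathbb Z_{\ge0},\ b_j(t)\le2^\ell\tau\}\Big\}.$$
Taking $\ell=\lceil\log_2(b_j(t)/\tau)\rceil$ gives
$$b_j(t)\ge\tfrac\tau2\,2^{(T_j-t)/200}\qquad(t\ge0).\tag{3}$$
If $T_j<T_{\max}$, fix an integer $\ell_j\in[0,T_j/200]$ with
$$b_j(T_j-200\ell_j)\le2^{\ell_j}\tau.\tag{4}$$

Let $P(\rho,T)$ be the total weight of the components with $T_j=T$ and $\|\theta_j\|\le\rho$. Choose $(\sigma,T^*)$ to maximize $P(\rho,T)\,2^{aT}\rho^{-1/3}$ over dyadic $\rho\ge1$ and all $T$. Let $J^*$ be the corresponding set of components, and let $p^*=P(\sigma,T^*)$.

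Since $\sum_TP(1,T)\ge k\tau/2$, the maximum is at least $ck\tau$. By the growth condition of the anchor, it is at most $64k\tau\,2^{aT^*}\sigma^{-1/12}$. Hence
$$\sigma\le C2^{12aT^*}\le k.\tag{5}$$
So ZOOM tries this pair, together with a value $\hat p\in[p^*,2p^*)$. We analyze that run.

Put $V_t=p^*2^{a(T^*-t)}$. For every stage $t$, the lower bound on the maximum and the maximality itself give
$$V_t\ge ck^{0.999}\tau\ge\tau,\qquad P(\rho,T)\le V_t\,2^{a(t-T)}(\rho/\sigma)^{1/3}\quad\text{for dyadic }\rho\ge1.\tag{6}$$
Moreover,
$$b_j(t+3)\ge c\tau\,2^{2a\max(T^*-t,\,0)}\qquad(j\in J^*).\tag{7}$$
For $t\ge-3$ this follows from (3) and $b_j\ge\tau$. For $t<-3$, use $b_j(t+3)\ge b_j(0)$ and (3), noting that (5) gives $T^*-t\le T^*+\log_2\sigma\le2T^*+C$.

**(II) Discarding a small mass reduces the variance.** Fix a stage $t$ and write $V=V_t$. We construct indicators $\chi_j(x)$, independent of $W'$, such that for every chain $W'$,
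$$\sum_jp_j\mathbb E(1-\chi_j)\le C\tau,\qquad \sum_jp_j\mathbb E_{\theta_j}[\chi_jZZ^\top]\preceq CVI,\qquad \Big\|\sum_jp_j\mathbb E_{\theta_j}[(1-\chi_j)Z]\Big\|\le C\sqrt{\tau V}.\tag{8}$$
Call $j$ *inner* if $T_j<t$ and $\|\theta_j\|\le\sigma2^{\lceil3a(t-T_j)\rceil}$, and *outer* otherwise.

*Outer components.* Set $\chi_j=1$. Summing (6) over dyadic shells gives
$$\sum_{j\text{ outer},\ T_j=T}p_j\min\{1,\sigma/\|\theta_j\|\}\le CV2^{-a|t-T|}.$$
For $T\ge t$ this is immediate. For $T<t$, the shells begin at $\rho/\sigma\ge2^{3a(t-T)}$, which supplies a factor $2^{-2a(t-T)}$. By Lemma 12(b), the outer components contribute at most $CV+3\tau\le C'V$ to the second moment.

*Inner components.* Group them by $(T_j,\ell_j)$. Consider a nonempty group $S$ with label $(T,\ell)$ and weight $M$. Put $u=t-T+200\ell$, so that $1\le u\le T_{\max}$. By (6), $M\le2V2^{2au}$.

We claim that there is a set $A_S\subset\mathbb R^d$ with
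$$M\Pr[x\in A_S]\le\tau2^{-u/200},\tag{9}$$
such that for $x\notin A_S$, the measure $\sum_{j\in S}p_j\delta_{\langle x,\theta_j\rangle}$ gives mass at most $CV2^{-au}$ to every interval of length $2^{-t}$. Let $\epsilon=2^{-u/100}$ and $\beta=2^\ell\tau/M$. There are three cases.

- If $u<700$, then $M\le CV2^{-au}$. Take $A_S=\emptyset$.
- If $\epsilon\le2\beta$, then $M\le2\tau2^{3u/200}\le2\tau k^{0.15}\le CV2^{-au}$ by (6). Take $A_S=\emptyset$.
- Otherwise, let $\theta,\theta'$ be independent draws from $S$ with probabilities $p_j/M$. Let $\nu$ be the law of $(\theta-\theta')/r_0$, where $r_0=2^{-(T-200\ell)-1}$. By (4), every ball of radius $r_0$ contains weight at most $2^\ell\tau$ from $S$. So $\nu$ gives unit balls mass at most $\beta$. Since $u\ge700$, we have $2^{1-u}\le(\epsilon/11)^{64}$. Let $A_S$ be the event in Lemma 5 with slab parameter $2^{1-u}=2^{-t}/r_0$.

In the last case, $M\Pr[A_S]\le2^\ell\tau\epsilon$, which gives (9). If an interval of length $2^{-t}$ has mass at least $\sqrt\epsilon M$, then both draws land in it with probability at least $\epsilon$, so $x\in A_S$. Finally, $\sqrt\epsilon M\le2V2^{-au}$. This proves the claim.

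For $j\in S$, let $\chi_j$ indicate that $x\notin A_S$ and $|\langle x,\theta_j\rangle|\le1/h$. Inner components have norm at most $k^2$, so the second condition fails with probability at most $h^2k^4\le\tau^2$.

By Lemma 12(c), the group contributes at most $CV2^{-au}$ to the second moment. By $\mathbb E_\theta ZZ^\top\preceq I$ and Cauchy–Schwarz, its contribution to the last quantity in (8) is at most
$$M\sqrt{\Pr[A_S]}+M\tau\le\sqrt{2\tau V}\,2^{-au}+M\tau.$$
The sum of $2^{-au}$ over all labels is at most $C$, and the weights $M$ sum to at most one. Together with (9), this proves (8).

**(III) Estimation from corrupted samples.** The chain $W'$ depends on the data, so we need bounds that are uniform over chains. Compression resets the width to $\tau^{-O(1)}$ after every stage. Hence $W'$ is described by $(d/\tau)^{O(1)}$ real parameters, and $Z$ has dimension at most some $D=(d/\tau)^{O(1)}$.

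Let $\chi_j'=\chi_j\mathbf 1\{\|Z\|^2\le D/\tau^2\}$. The extra condition fails with probability at most $\tau^2$, and it changes the mean by at most $\tau$. So (8) also holds for $\chi'_j$.

Consider the functions $\chi_j'\langle A,Z\rangle^e$ for $e\in\{0,1,2\}$, indexed by the chain and a unit vector $A$. They are bounded by $D/\tau^2$. For a fixed sample, $\|Z\|^2$ and $\langle A,Z\rangle$ are polynomials of degree $\tau^{-O(1)}$ in the parameters. The sign-pattern bound for polynomials therefore gives pseudo-dimension $(d/\tau)^{O(1)}$ [19, Chapter 8].

For a class bounded by $B$ with pseudo-dimension $P$, a sample of size $\mathrm{poly}(P,B/\tau)\log(1/\delta)$ makes all empirical means $\tau$-accurate with probability $1-\delta$ [19]. Apply this to each $S_{(j)}$ and each stage, with a union bound. This is the event in the theorem.

On this event, let $\mathcal G_0$ be the set of clean samples with $\chi_j'=1$. It omits at most $C\tau n$ clean samples. Also, for an absolute constant $C_1$,
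$$\frac1n\sum_{\mathcal G_0}ZZ^\top\preceq C_1VI,\qquad\Big\|\frac1n\sum_{\mathcal G_0}Z-\sum_jp_j\mathbb E_{\theta_j}Z\Big\|\le C\sqrt{\tau V}.$$
Deleting $\tau n$ samples from $\mathcal G_0$ moves the normalized sum by at most $\sqrt{C_1\tau V}$. Apply Lemma 11, with $\mathcal G$ the part of $\mathcal G_0$ that is present in the dataset. The filter estimates $\sum_jp_j\mathbb E_{\theta_j}Z$ to within $C\sqrt{\tau V}$.

The squared norm of this error is an average over $q$. So, with $M_q=\sum_jp_j\mathbb E_{\theta_j}Z_q$, some $q$ satisfies
$$\|\widehat M_q-M_q\|_F^2\le C\tau V.\tag{10}$$

**(IV) The losses are summable.** Fix that $q$, and let $N=q^2$. By Lemma 12(a) and the growth condition, $\mathrm{tr}\,M_q\le Ck\tau\sigma^{1/4}$. The best rank-$k^2$ approximation to $M_q$ therefore has squared error at most
$$(\mathrm{tr}\,M_q)^2/k^2\le C\tau^2\sqrt k\le C\tau V.$$
Let $\Pi^\perp$ be the projection onto $W'_N\ominus U_q$. By (10) and the optimality of the singular value decomposition, $\|\Pi^\perp\widehat M_q\|_F^2\le C\tau V$. The same bound follows for $\Pi^\perp M_q$. Writing $\psi_j=\Pi^\perp v(\theta_j)^{\otimes N}$, we obtain
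$$\sum_{j,j'}p_jp_{j'}\,\alpha_q(\theta_j)\alpha_q(\theta_{j'})\,\langle\psi_j,\psi_{j'}\rangle^2=\|\Pi^\perp M_q\Pi^\perp\|_F^2\le C\tau V.\tag{11}$$

Say that $j\in J^*$ is *lost* at stage $t$ if the incoming chain holds $v(\theta_j)$, but $\|\Pi_{U_q}v(\theta_j)^{\otimes N}\|<1/2$. For such $j$, Lemma 6 gives $\|\psi_j\|^2\ge3/4-1/4=1/2$.

If $\|\theta_{j'}-\theta_j\|\le2^{-t-3}$, then $\|\theta_{j'}\|\le2\sigma$ and
$$\|\psi_j-\psi_{j'}\|\le\sqrt N\,\|v(\theta_j)-v(\theta_{j'})\|\le qh\,\|\theta_j-\theta_{j'}\|\le1/4.$$
Hence $\langle\psi_j,\psi_{j'}\rangle\ge1/4$. All terms in (11) are nonnegative, so keeping only these pairs gives
$$\sum_{j\text{ lost}}p_j\,b_j(t+3)\le C\tau V_t.$$
By (7) and the definition of $V_t$, the weight lost at stage $t$ is at most $Cp^*2^{-a|t-T^*|}$.

Every stage has $|t-T^*|\ge G$. The total loss is therefore at most $C2^{-aG}p^*$. **Fix $G$ so that this is less than $p^*$.**

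The initial chain holds $v(\theta_j)$ for every $j\in J^*$. Indeed, its length $N_0$ satisfies $N_0h^2\sigma^2\le1$, so the squared projection is $(1+h^2\|\theta_j\|^2)^{-N_0}\ge1/e$. By Lemma 10, a component that is held and not lost is held by the next chain.

So some $j\in J^*$ is never lost. Write $\theta=\theta_j$ and $v=v(\theta)$. At the last stage, which has $t>T_{\max}-2G$, some $q$ satisfies $\|\Pi_{U_q}v^{\otimes N}\|\ge1/2$.

**(V) Reading off a candidate.** For a unit tensor $u\in H^{\otimes N}$ and sign vectors $z_1,\dots,z_N\in\{\pm1\}^d$, define
$$P_u(z)=2^{-dN}\Big\langle u,\bigotimes_l(1,z_l)\Big\rangle^2,\qquad Y=\frac1{2hN}\sum_lz_l.$$
The coordinates of $\bigotimes_l(1,z_l)$ are orthonormal under uniform signs, so $P_u$ is a probability distribution. For $u$ in a chain, it can be sampled one sign at a time in polynomial time. This is because each marginal is the quadratic form at $u$ of a tensor product of explicit matrices.

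Step 3 of ZOOM does the following for every $q$ and every $u$ in an orthonormal basis of $U_q$. It draws $(d/\tau)^{O(1)}\log(1/\delta)$ copies of $Y$ under $P_u$, and applies Fact 13 with $\alpha=1/(16k^2)$ and $b=4k2^{-t}$.

Under $P_{v^{\otimes N}}$, the $z_l$ are independent. Each has mean $2h\theta/(1+h^2\|\theta\|^2)$ and second moment at most $3I$. Hence
$$\mathbb E(Y-\theta)(Y-\theta)^\top\preceq\Big(\frac3{4h^2N}+h^4\sigma^6\Big)I\preceq4^{-t}I.$$
Some basis vector $u$ has $|\langle u,v^{\otimes N}\rangle|\ge1/(2k)$. By Cauchy–Schwarz,
$$\sum_z\min\{P_u,P_{v^{\otimes N}}\}\ge\frac12\Big(\sum_z\sqrt{P_uP_{v^{\otimes N}}}\Big)^2\ge\frac1{8k^2}.$$
So $P_u$ has a mixture component of weight at least $1/(8k^2)$ under which the second moment of $Y$ about $\theta$ is at most $8k^24^{-t}I$.

Since $\|Y\|\le\sqrt d/h$, Hoeffding's inequality shows that the hypothesis of Fact 13 holds with probability at least $1-\delta$. Some candidate then has error at most
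$$Ck^2(\log k)\,2^{-t}\le C4^Gk^{-8}\log k\le k^{-4},$$
for $K$ large. All lengths, widths and numbers of guesses are $(d/\tau)^{O(1)}$, which gives the running time. ∎

### B.2 Proof of Lemma 5

For a tuple $\mathbf v=(v_1,\dots,v_r)$, let $s_1,\dots,s_r$ be the singular values of the matrix with these columns, padded with zeros. Put
$$\Sigma_{\mathbf v}=\tfrac14I+\sum_lv_lv_l^\top,\qquad \mathcal E_{\mathbf v}=\{v:v^\top\Sigma_{\mathbf v}^{-1}v\le1\}.$$
Call a $2r$-tuple *rich* if $\nu(\mathcal E_{\mathbf v})\ge\epsilon/4$ and at least $r/16$ of its singular values are at least $1/8$. Let $\mathcal S_x=\{v:|\langle v,x\rangle|\le\delta\}$.

**(I) A heavy slab contains many rich tuples.** Suppose $\nu(\mathcal S_x)\ge\epsilon$, and draw $v_1,v_2,\ldots$ independently from $\nu_x=\nu(\cdot\mid\mathcal S_x)$. Let $\pi_r=\mathbb E\,\nu_x(\mathcal E_{(v_1,\dots,v_r)})$. Then $\pi_0\le\beta/\epsilon<1/2$.

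Call an entry of a tuple *exposed* if it lies outside the ellipsoid of the other entries. By the Sherman–Morrison formula, an exposed entry has $v_l^\top\Sigma_{\mathbf v}^{-1}v_l>1/2$. Also,
$$\sum_lv_l^\top\Sigma_{\mathbf v}^{-1}v_l=\sum_i\frac{s_i^2}{1/4+s_i^2}\le d.\tag{12}$$
The expected number of exposed entries in an $r$-tuple is $r(1-\pi_{r-1})$, and it is at most $2d$. So $\pi_r\to1$.

Take the first $r\ge1$ with $\pi_r\ge1/2$. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/4$. So each of the following events has probability at least $1/4$ for a random $r$-tuple:

- $\nu_x(\mathcal E_{\mathbf v})\ge1/4$.
- At least $r/4$ entries are exposed.

In the second event, the sum in (12) is at least $r/8$. Terms with $s_i<1/8$ are below $1/16$, so at least $r/16$ singular values are at least $1/8$.

Adding columns enlarges the ellipsoid and the singular values. So the concatenation of two independent $r$-tuples is rich with probability at least $1/16$. Consequently, for every $x$,
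$$\mathbf 1\{\nu(\mathcal S_x)\ge\epsilon\}\le\sum_{r\ge1}16\,\epsilon^{-2r}\,\nu^{\otimes2r}\{\mathbf v\text{ rich},\ \mathbf v\subset\mathcal S_x\}.\tag{13}$$

**(II) A rich tuple rarely lies in a slab.** Fix a rich $2r$-tuple. Its ellipsoid lies within distance $1/2$ of an ellipsoid with semi-axes $s_1,\dots,s_{2r}$. By comparing volumes, the latter has a $1/2$-net of size at most $5^{2r}\prod_i\max(1,s_i)$. That many unit balls therefore cover $\mathcal E_{\mathbf v}$, and so
$$\prod_i\max(1,s_i)\ge\frac{\epsilon}{4\beta\,25^r}.$$
We always have $\sqrt{1+s^2/\delta^2}\ge\max(1,s)$. For $s\ge1/8$, the left side is at least $\max(1,s)/(8\delta)$. Hence
$$\Pr_x[\mathbf v\subset\mathcal S_x]\le e^r\,\mathbb E\,e^{-\sum_l\langle v_l,x\rangle^2/(2\delta^2)}=e^r\prod_i\Big(1+\frac{s_i^2}{\delta^2}\Big)^{-1/2}\le\frac{4\beta}\epsilon\big(80\,\delta^{1/16}\big)^r.$$
Take expectations in (13), and use $\delta^{1/16}\le\epsilon^4/11^4$. The probability in the lemma is at most
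$$\frac{64\beta}\epsilon\sum_{r\ge1}\Big(\frac{80\epsilon^2}{11^4}\Big)^r\le\beta\epsilon.\qquad∎$$

### B.3 Proof of Lemma 6

The idea is to restart the chain whenever a tensor leaves it or reaches its end. Put
$$E_l=(W_{l-1}\otimes H)\ominus W_l\quad(1\le l<N),\qquad E_N=W_{N-1}\otimes H.$$
Then $W_{l-1}\otimes H$ equals $W_l\oplus E_l$ for $l<N$, and equals $E_N$ for $l=N$. By induction on $i$, the space $H^{\otimes i}$ is the orthogonal sum of the spaces
$$E_{l_1}\otimes\cdots\otimes E_{l_b}\otimes W_r,\qquad l_1+\dots+l_b+r=i,\quad 0\le r<N.$$
Let $W'_i$ be the sum of those with $b<64L$. Each summand at level $i+1$ comes from one at level $i$ with no larger $b$, so $W'$ is a chain. There are at most $(2N)^{64L}$ summands, each of dimension at most $(D(d+1))^{64L}$.

For a unit vector $v$, the numbers $\|\Pi_{E_l}v^{\otimes l}\|^2$ telescope to one. Let $l_1,l_2,\ldots$ be independent with this distribution. Then $\Pr[l_1>r]=\|\Pi_{W_r}v^{\otimes r}\|^2$ for $r<N$, and therefore
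$$\|\Pi_{W'_i}v^{\otimes i}\|^2=\Pr[l_1+\dots+l_{64L}>i].$$
If $W$ holds $v$, then $\Pr[l_1=N]\ge1/16$. By Chebyshev's inequality, a $\mathrm{Bin}(64L,1/16)$ variable exceeds $L$ with probability at least $1-4/(9L)\ge3/4$. So the sum exceeds $LN$ with probability at least $3/4$. ∎

## C Proof in Section 5

### C.1 Proof of Theorem 8

**(I) Properties of the clean samples.** With probability at least $0.995$, all of the following hold.

- **(E1)** Every clean feature has $\|x_i\|\le n$. Also $|\langle x_i,\theta_j-\theta_{j'}\rangle|\ge\varepsilon n^{-3}$ whenever $i\in S_{(j')}$ and $j\ne j'$. This is a union bound.
- **(E2)** For all $j,c,s$, the fraction of $S_{(j)}$ with $|\langle x_i,\theta_j-c\rangle|\le s$ is within $\zeta\tau/100$ of its probability. This holds because slabs have VC dimension $O(d)$.
- **(E3)** The property in Lemma 15 holds.
- **(E4)** The property in Theorem 4 holds for every $J$ and every anchor $(\tilde c,r,k)$ with $r\in[s_{\min},2^{11}\tau^{-4}]$ dyadic and $\tilde c\in(r/\sqrt d)\mathbb Z^d$.

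For (E4), the center of an anchor is within $r$ of a component. So there are at most $m(2\sqrt d+1)^d$ centers for each $r$. The logarithm of the number of cases is $O(1/\tau+d\log d+\log\log(n/\varepsilon))$, and the assumed sample size permits a union bound.

We show below that there are $O(m\log(n/\varepsilon))$ rounds. Each round relies on at most one call to DECODE and one to ZOOM. Choose their failure probabilities so that all these calls succeed with probability at least $0.995$, and assume that they do.

We maintain the following invariant. If $J$ is the set of components not yet found, the current data consist of $\bigcup_{j\in J}S^\star_{(j)}$ and part of $R^\star$. This is a $J$-dataset. By (1), it has at least $\tau n$ samples exactly when $J\neq\emptyset$.

**(II) Accepted vectors are correct.** Suppose $w(\hat\theta,s_{\min})\ge\tau$. At least $\zeta\tau n$ of the counted samples are uncorrupted. So for some $j\in J$, at least a $\zeta\tau$ fraction of $S_{(j)}$ is counted. By (E2), $s_{\min}/\|\hat\theta-\theta_j\|\ge\zeta\tau/2$. Hence
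$$\|\hat\theta-\theta_j\|\le ns_{\min}\le\varepsilon.$$
By (E1), the samples of $S^\star_{(j)}$ have residual at most $n^2s_{\min}=\varepsilon n^{-4}$. Uncorrupted samples of other components have residual at least $\varepsilon n^{-3}-\varepsilon n^{-4}$. So the deletion preserves the invariant.

Conversely, any point within $s_{\min}/n$ of a remaining component passes the acceptance test.

**(III) A good candidate leads to acceptance or has a high score.** Suppose $c\in\mathcal L$ is within a dyadic distance $e$ of $\theta_j$, where $j\in J$. By (E2), at least $94\%$ of the clean samples of $S_{(j)}$ have residual at most $2e$. By (1), at most half of $S_{(j)}$ is corrupted.

If $w(c,2e)<K\tau$, the trimmed set given to DECODE$(c)$ therefore contains at least a quarter of the clean samples of $S_{(j)}$. By (E3) and part (II), a vector is accepted in this round. So if no vector is accepted,
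$$\mathrm{sc}(c)\ge K\tau(2e)^{-1/4}.\tag{14}$$
In particular, if the first round accepts nothing, then $\mathrm{sc}(0)\ge\tau$.

**(IV) The best score doubles.** Consider a round with no acceptance, in which the selected $c$ has score at least $\tau$, attained at $s$. Since $c$ fails the acceptance test and $w\le1$, we have $s_{\min}<s\le\tau^{-4}$.

By (E2) and (1), for every $s'$,
$$\tfrac12\mu(B(c,s'))-2\tau\ \le\ w(c,s')\ \le\ \sum_{j\in J}p_j\min\Big\{1,\frac{s'}{\|\theta_j-c\|}\Big\}+2\tau.\tag{15}$$
For dyadic $\rho\ge1$, the choice of $s$ gives $w(c,\rho s)\le2k\tau\rho^{1/4}$. The left inequality in (15) then gives
$$\mu(B(c,\rho s))\le8k\tau\rho^{1/4}.$$
The right inequality, summed over dyadic shells, gives
$$\mu(B(c,2^{10}s))\ge k\tau-2\tau-\sum_{i\ge11}2^{1-i}\cdot8k\tau\,2^{i/4}\ge k\tau/2.$$
Since $r=2^{11}s$ and $\|\tilde c-c\|\le r/2$, these two bounds show that $(\tilde c,r,k)$ is an anchor covered by (E4).

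So the next list contains a point $c'$ within $2^{11}sk^{-4}$ of a remaining component. Either the next round accepts a vector, or (14) gives
$$\mathrm{sc}(c')\ge\frac K8\,k\tau s^{-1/4}\ge\frac K{16}\,\mathrm{sc}(c)\ge2\,\mathrm{sc}(c).$$

Points that fail the acceptance test have score at most $s_{\min}^{-1/4}$. A new component is therefore accepted within $O(\log(n/\varepsilon))$ rounds. After $m\le1/\tau$ acceptances, the algorithm stops with an $\varepsilon$-recovery. Each round takes time $\mathrm{poly}(n,\log(1/\varepsilon))$. ∎

## D Proofs in Section A

### D.1 Proof of Lemma 10

Let $\Gamma_i$ be the sum over $q$ of the partial traces of $\Pi_{U_q}$ over all factors after the $i$-th. It is positive semidefinite with trace $D$. Given $W_{i-1}$, restrict the quadratic form $\Gamma_i$ to $W_{i-1}\otimes H$. Let $W_i$ be the span of its eigenvectors with eigenvalue above $(4N)^{-2}$. Then $\dim W_i\le16N^2D$.

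For a unit vector $v$, put
$$e_i=\big(\Pi_{W_{i-1}}v^{\otimes(i-1)}\big)\otimes v-\Pi_{W_i}v^{\otimes i}.$$
This vector has norm at most one and lies in the discarded eigenspace. Hence
$$\|\Pi_{U_q}(e_i\otimes v^{\otimes(N_q-i)})\|^2\le e_i^\top\Gamma_ie_i\le(4N)^{-2}.$$
Telescoping over $i\le N$ gives $\|\Pi_{U_q}v^{\otimes N_q}\|\le\|\Pi_{W_N}v^{\otimes N}\|+1/4$. ∎

### D.2 Proof of Lemma 11

Start with weights $w_z=1$. Suppose $\frac1n\sum w_zzz^\top$ has an eigenvalue above $2b$, with unit eigenvector $u$. Then multiply each positive weight by $1-\langle u,z\rangle^2/\max_{w_{z'}>0}\langle u,z'\rangle^2$, and repeat.

Each step sets a weight to zero, so the process ends. Since $\mathcal G$ contributes at most $b$ to the eigenvalue, each step removes less weight from $\mathcal G$ than from its complement. So $\mathcal G$ loses at most $\eta n$ weight in total.

Output $\frac1n\sum w_zz$. By Cauchy–Schwarz, the weight removed from $\mathcal G$ causes error at most $\sqrt{\eta b}$. The weight remaining outside $\mathcal G$ causes error at most $\sqrt{2\eta b}$. ∎

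### D.3 Proof of Lemma 12

**(a)** We have $\kappa qy=\sum_l\langle h\theta/\lambda,\xi_l\rangle$, and
$$\mathbb E\big[e^{\mathrm i\langle h\theta/\lambda,\xi\rangle}(1,-\mathrm i\lambda\xi)\big]=e^{-h^2\|\theta\|^2/(2\lambda^2)}(1,h\theta).$$
Multiplying the $2N$ independent factors proves the formula. With $z=h^2\|\theta\|^2$, it gives
$$-\log\alpha_q(\theta)=Nz/\Omega^2+N\big(z-\log(1+z)\big).$$
Since $4^t\le Nh^2<4^{t+1}$, the first term lies between $\|\theta\|^2/\sigma^2$ and $4\|\theta\|^2/\sigma^2$. The second term is nonnegative. For $\|\theta\|\le2\sigma$, it is at most $Nz^2/2\le32k^{24}h^2\le1$.

**A representation for (b) and (c).** Let $A=(A_q)_q$ be a unit vector. Then
$$\langle A,Z\rangle=q_t^{-1/2}\,\mathrm{Re}\,F(y),\qquad F(y)=\sum_qe^{\mathrm i\kappa qy}f_q,\qquad f_q=\Big\langle A_q,\bigotimes_l(1,-\mathrm i\lambda\xi_l)\Big\rangle.$$
Each $f_q$ depends only on $x$ and the attached Gaussians, and is multilinear in the $\xi_l$. Distinct monomials are orthonormal, and those of degree $e$ carry a factor of modulus $\lambda^e$. Since $e\lambda^{2e}\le\Omega^2$,
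$$\mathbb E|f_q|^2\le\|A_q\|^2,\qquad\mathbb E\|\nabla_\xi f_q\|^2\le\Omega^2\|A_q\|^2.\tag{16}$$

**(b)** Cauchy–Schwarz and (16) give the bound $1$.

For the other bound, let $\rho=\|\theta\|>0$. Let $x_1$ be the coordinate of $x$ along $\theta$, let $\partial=\partial/\partial x_1$, and let $\varphi$ be the standard normal density. Regard $F_q=f_q\sqrt{\varphi(x_1)}$ as a function of $x_1$ with values in $L^2$ of the other variables.

Gaussian integration by parts gives $\mathbb E|x_1f-\partial f|^2=\mathbb E|\partial f|^2+\mathbb E|f|^2$. Therefore
$$\int\|\partial F_q\|^2dx_1=\tfrac14\,\mathbb E\big|\partial f_q-(x_1f_q-\partial f_q)\big|^2\le\mathbb E|\partial f_q|^2+\tfrac12\,\mathbb E|f_q|^2.$$
In the variables $\xi$, the derivative $\partial$ is along a unit vector. So (16) and Plancherel's theorem give
$$\int(1+\omega^2/\Omega^2)\,\|\widehat F_q(\omega)\|^2d\omega\le3\|A_q\|^2.$$
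Multiplication by $e^{\mathrm i\kappa q\rho x_1}$ shifts the Fourier transform. By weighted Cauchy–Schwarz,
$$\mathbb E_\theta|F(y)|^2=\int\Big\|\sum_q\widehat F_q(\omega-\kappa q\rho)\Big\|^2d\omega\le3\sup_\omega\sum_q\frac1{1+(\omega-\kappa q\rho)^2/\Omega^2}\le3\Big(1+\frac{\pi\Omega}{\kappa\rho}\Big).$$
Divide by $q_t$, and use $\Omega/\kappa\le q_t\sigma$ and $1/q_t\le h\sigma\le\tau$.

**(c)** Fix $x$ and the attached Gaussians. Then $F$ is a trigonometric polynomial in $y$, with period $2\pi/\kappa>2/h$ and frequencies at most $4\cdot2^t$. On an interval $\mathcal I$ of length $2^{-t}$,
$$\sup_{\mathcal I}|F|^2\le2^t\int_{\mathcal I}|F|^2+2\int_{\mathcal I}|F||F'|.$$
Sum this over intervals that tile $[-1/h,1/h]$, and apply Parseval's identity on one period. This gives
$$\sum_{j\in S}p_j\chi_j(x)\,|F(\langle x,\theta_j\rangle)|^2\le9\beta\,2^t\,\frac{2\pi}\kappa\sum_q|f_q|^2\le C\beta q_t\sum_q|f_q|^2.$$
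Take expectations, divide by $q_t$, and use (16). ∎

### D.4 Proof of Lemma 15

Let $n_0=\lceil4K\tau n\rceil$. Take $n_1=d^{O(1)}$ large enough for Fact 14 with $\alpha=1/(40K)$. The algorithm pads $Y$ with zeros to size $n_0$. It then runs Fact 14 on $O(\log(1/\delta))$ independent random subsamples of size $n_1$, and returns the union of the lists.

Only components with $|S_{(j)}|\le n_0$ can satisfy the hypothesis. For the analysis, extend the clean samples of such a component to an independent sample $X$ of size $n_0$.

For an $n_1$-tuple $X'$, let $f(X')$ be the supremum of the failure probability of the algorithm in Fact 14, over all replacements of a $1-\alpha$ fraction of $X'$. Fact 14 says that $\mathbb Ef\le0.01$. By Hoeffding's inequality for U-statistics [20], the average of $f$ over all $n_1$-tuples from $X$ is at most $0.02$, except with probability $e^{-\Omega(n_0/n_1)}$. A union bound over $j$ gives an event of probability at least $0.999$ that does not depend on $Y$.

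Match the padded $Y$ with $X$ so that their common samples correspond. There are at least $\tau n/4\ge2\alpha n_0$ common samples. A random subsample of $Y$ corresponds to a random subsample of $X$, and the two share at least $\alpha n_1$ samples with probability at least $0.9$. So each run succeeds with probability at least $0.88$, and repetition gives the claim. ∎
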